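# Optimal Cold-start Hit Rates for Dynamically Instantiated Caches with Limited State

Claude

*Autonomous unpublished manuscript*

## Abstract

A cache that is rented for part of the day starts empty and must learn which objects are popular. We characterize the best hit rate that any policy with room for $C$ objects and $S$ bits of state can reach after $t$ requests. In our model, requests are Poisson, each of $N$ objects independently draws its popularity from an arbitrary known list, and a clock and read-only random bits are free.

The answer is a linear program with three constraints. Finding the objects of popularity $\theta$ costs $m/\theta^2$ out of a budget $tS$, where $m$ is the miss rate of the ideal static cache. For $S\ge C$, no policy beats this program by more than a constant factor in the budget and an additive $C/t$. A staged form of *Cache on $k^{th}$ request* attains it up to a constant factor in the budget, a factor $1-\varepsilon$ in hit rate, and an additive $O(C\log(Nt)/t)$, provided that $C$ and $S/(C\log(Nt))$ exceed a constant depending on $\varepsilon$. The main tool is an inequality showing that searches at different popularity scales cannot share memory. We also obtain tight warm-up times for Zipf workloads in the regime where state is scarce.

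## 1 Introduction

Cloud platforms let a content provider run a regional cache during the daily peak and release it afterwards. Whether this pays depends on how fast the new cache becomes useful. Carlsson and Eager [1] analyzed this problem for LRU caches with *Cache on $k^{th}$ request* insertion, and found that the outcome depends strongly on popularity skew. They also asked how much more elaborate policies could gain.

Their bound for arbitrary policies combines a cache of unlimited size with a cache that already holds the most popular objects. Neither has to discover which objects to keep. Discovery requires state about uncached objects, and the cost model in [1] does not charge for that state. In this paper we account for both the requests and the state that discovery consumes.

First, we bound the hit rate of every policy, for every popularity list, when objects draw their popularities independently from the list. The closest earlier result is the streaming lower bound for detecting one frequent item in a uniform background [2]. It treats one popularity value at a time, which can overestimate the hit rate by a logarithmic factor. We prove a stronger inequality that allows any background and makes all popularity scales draw on a single memory budget.

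Second, we give a policy that matches the bound with a constant factor more state. It loses a factor $1-\varepsilon$ and $O(\log(Nt))$ hits per cache slot, and it needs a capacity above a constant and at least a constant multiple of $C\log(Nt)$ bits. It examines the catalog a small part at a time and makes at most $C$ insertions.

Third, we apply these results to dynamic instantiation and to Zipf popularities with exponent $\alpha$. Suppose that the state is a sufficiently large constant multiple of $C\log N$ bits and that $C$ exceeds a constant. We find that:

- For $\alpha=1$, $O(C\log^2N)$ requests bring the cache within any fixed fraction of the ideal hit rate.
- For $\alpha=0.5$, and $C$ up to a small multiple of $N/\log^4N$, this takes $\Theta(N/\log N)$ requests, *whatever the capacity*. With unlimited state, $O(\sqrt{CN}\log N)$ requests would suffice.
- For $\alpha<0.5$, as long as state is the bottleneck, smaller caches take *longer* to warm up.

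**Roadmap:** Section 2 gives the model and the main theorem. Section 3 proves the bound for arbitrary policies, and Section 4 constructs the matching policy. Section 5 treats dynamic instantiation and Zipf workloads. Section 6 discusses related work, and Section 7 concludes.

## 2 System Description and Metrics

**Workload Assumptions:** We consider one cache location, $N$ objects, and a popularity list $p_1\ge\dots\ge p_N>0$ with sum one. As in [1], the request volume $\lambda(\cdot)$ may vary in any predictable way. We remove this variation by measuring time in expected requests since instantiation.

Each object $a$ has a *rank*. If its rank is $n$, it is requested according to a Poisson process of rate $r_a=p_n$. Given the ranks, these processes are independent. The operator knows the list but not the ranks. We use two rank models:

- With *independent ranks*, each rank is uniform on $\{1,\dots,N\}$, independently across objects.
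- With *permuted ranks*, the ranks form a uniformly random permutation. This is the independent reference model of [1] with unknown object identities.

**Cache Policies:** A policy has a clock, a read-only random seed independent of the workload, and a state $Z_s\in\{0,1\}^S$ that reflects the requests strictly before time $s$. For $s\le u$, the state $Z_u$ is a measurable function of $s$, $u$, $Z_s$, the seed, and the requests in $[s,u)$. The cached set has at most $C$ objects and is determined by the time, the state, and the seed.

Thus $S$ covers the directory, recency information, counters, and caching candidates, but not the object data. Our bound allows a policy to load objects that were never requested. Our own policy inserts objects only on request.

**Metrics:** The hit rate at time $t$ is the expected total rate of the cached objects. We write $H^*(C,S,t)$ for its supremum over all policies. Since a policy may freeze its contents, $H^*$ is nondecreasing in $t$.

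| Notation | Definition |
|---|---|
| $m$ | $\sum_{n>C}p_n$, the miss rate of the ideal static cache |
| $n(\theta)$ | Number of indices with $p_n\ge\theta$ |
| $F(\theta)$ | Sum of those $p_n$ |
| $\Lambda$ | $\log_2(Nt)$ |

**Main Result:** Suppose that each object draws a random threshold $\Theta\in(0,\infty]$ and is cached if its rate is at least $\Theta$. Define

$$
V(C,B)=\max\Big\{\mathbb E F(\Theta)\;:\;\mathbb E\,n(\Theta)\le C,\quad m\,\mathbb E\,\Theta^{-2}\le B\Big\}. \tag{1}
$$

Rounding $\Theta$ up to the next list value, or to $\infty$, does no harm. So (1) is a linear program in the probabilities of the finite thresholds. Its third constraint is that these sum to at most one. Some optimal solution therefore has at most three finite thresholds.

**Theorem 1.** *Let $1\le C<N$ and $t\ge2$.*

*(a) There is an absolute constant $K_0$ such that, with independent ranks,*

$$H^*(C,S,t)\le V\big(C,\,K_0t(S+C)\big)+C/t.$$

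*(b) For each $\varepsilon\in(0,1)$ there is a constant $K=K(\varepsilon)$ such that, in either rank model, if $C\ge K$ and $S\ge KC\Lambda$, then*

$$H^*(C,S,t)\ge(1-\varepsilon)\,V(C,\,tS/K)-KC\Lambda/t.$$

*The policy in (b) makes at most $C$ insertions.*

The cost $m/\theta^2$ has a simple interpretation. About $m/\theta$ misses separate successive requests for an object of rate $\theta$, and the state can remember about $S$ of them. Each of the object's $\theta t$ requests is therefore recognized as a repeat with probability about $S\theta/m$.

## 3 Bound for Arbitrary Policies

Section 3.1 limits how much the state can reflect individual requests. Section 3.2 proves the multi-scale inequality, and Section 3.3 deduces Theorem 1(a). In the first two subsections, the seed and all rates are fixed.

### 3.1 Information in the State

Let $M_{s,u}(\cdot\mid z)$ be the law of $Z_u$ started from $Z_s=z$. Let $M^a_{s,u}(\cdot\mid z)$ be this law when one extra request for $a$ is placed at time $s$. Using natural logarithms, put

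$$D_a(s,u)=\mathbb E\,\mathrm{KL}\big(M^a_{s,u}(\cdot\mid Z_s)\,\big\|\,M_{s,u}(\cdot\mid Z_s)\big),$$

where $Z_s$ is generated without extra requests. The first lemma is a Poisson version of the information-cost bound in [2], [4].

**Lemma 1.** *For every $u$, $\;\sum_a r_a\int_0^uD_a(s,u)\,ds\le S$.*

*Proof.* Write $\mu_s=M_{s,u}(\cdot\mid Z_s)$ and $\mu^a_s=M^a_{s,u}(\cdot\mid Z_s)$. At a request for $a$, $\mu_s$ jumps to $\mu_s^a$. Conditioning on the first request in a short interval shows that, between requests, $\mu_s$ is Lipschitz with derivative $-\sum_ar_a(\mu^a_s-\mu_s)$ almost everywhere.

For $\gamma>0$, let $\varphi(\mu)=\sum_z(\mu(z)+\gamma)\ln(\mu(z)+\gamma)$. Adding the expected jumps and the drift gives

$$
\mathbb E\varphi(\mu_u)-\varphi(\mu_0)=\sum_ar_a\int_0^u\mathbb E\sum_z(\mu^a_s(z)+\gamma)\ln\frac{\mu^a_s(z)+\gamma}{\mu_s(z)+\gamma}\,ds .
$$

The sum over $z$ is nonnegative. As $\gamma\to0$, the left side tends to the entropy of $Z_u$, which is at most $S\ln2$. Fatou's lemma completes the proof. ∎

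Let $h^2(P,Q)=1-\sum\sqrt{PQ}$ be the squared Hellinger distance. Recall that $h$ is a metric, that it does not increase under taking marginals, and that $h^2\le\min(1,\mathrm{KL})$. For every event $E$ we have $(\sqrt{Q(E)}-\sqrt{P(E)})^2\le2h^2$, so

$$Q(E)\le2P(E)+4h^2(P,Q).\tag{2}$$

The next inequality goes back to Jayram [5]. We include a short proof.

**Lemma 2.** *Let $P$ and $Q$ be the laws of finite Markov chains $Y_0,\dots,Y_n$ with the same initial law and with kernels $P_j$ and $Q_j$. Then $h^2(P,Q)\le10\Delta$, where $\Delta=\sum_j\mathbb E_P h_j^2$ and $h_j=h\big(P_j(\cdot\mid Y_{j-1}),Q_j(\cdot\mid Y_{j-1})\big)$.*

*Proof.* Under $P$, let $R_j$ be the square root of the likelihood ratio $Q/P$ of the first $j$ steps. Given the past, $R_j$ has mean $R_{j-1}(1-h_j^2)$ and second moment at most $R_{j-1}^2$.

Stop the sequence when it first exceeds 2, and call its final value $\tilde R$. Then $\mathbb E\tilde R\ge1-2\Delta$ and $\mathbb E\tilde R^2\le1$, so $\mathbb E(\tilde R-1)^2\le4\Delta$. Since $x\le2(x-1)^2$ for $x\ge2$,

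$$1-h^2(P,Q)=\mathbb ER_n\ge\mathbb E[\tilde R;\tilde R\le2]\ge1-2\Delta-8\Delta. \qquad ∎$$

### 3.2 Raising the Rate of One Object

Fix an object $a$. Let $f(v)$ be the probability that $a$ is cached at time $t$ when its rate is raised to $r_a+v$. Put

$$I_a=\iint_{0<s<u<t}D_a(s,u)\,ds\,du,\qquad I'_a=\int_0^tD_a(s,t)\,ds .$$

By Lemma 1,

$$\sum_ar_aI_a\le tS,\qquad\sum_ar_aI'_a\le S.\tag{3}$$

**Lemma 3 (multi-scale inequality).** *There are numbers $I_a(v)\ge0$ such that, for all $v>0$,*

$$f(v)\le2f(0)+640\big(v^2I_a(v)+vI'_a\big).\tag{4}$$

*Moreover, if a sequence $(v_l)$ has at most $d$ terms in each interval $[y,2y)$, then*

$$\sum_lI_a(v_l)\le15\,d\,I_a.\tag{5}$$

The proof shows that there are two ways to notice an added rate $v$. The state can remember a request for a time of order $1/v$. Alternatively, it can remember the request for a shorter time, but with a large likelihood ratio. In either case, a unit of information serves only a bounded number of scales.

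*Proof.* Generate the extra requests by an independent Poisson process of rate $v$ on $[0,t)$, and condition on their times. Set $c=1/256$. Call a gap $w$ between consecutive extra requests *short* if $vw<c$. A *cluster* is a maximal run of extra requests joined by short gaps. Its *horizon* is the time of the next extra request, or $t$ if there is none.

Let $L_{s,u}=M^a_{s,u}(Z_u\mid Z_s)/M_{s,u}(Z_u\mid Z_s)\in[0,\infty]$. Let $\psi(s,u,\kappa)$ be the probability that $L_{s,u}>\kappa$ when the only extra request is at time $s$.

*Separating the clusters.* Apply Lemma 2 to the states at the starts of the clusters and at time $t$, taking $P$ to be the law without extra requests. The squared distance between the two laws of $Z_t$ is at most ten times a sum of one term per cluster.

Consider a cluster with times $s_1<\dots<s_n$ and horizon $u$. Its term $\Delta$ is the squared distance between two laws of $(Z_{s_1},Z_u)$. One has only this cluster's extra requests, and the other has none.

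*Bounding one cluster.* Let $Q^j$ be the law with extra requests at $s_1,\dots,s_j$ only. The triangle inequality and Cauchy–Schwarz give

$$\Delta\le n\sum_{j=1}^n\mathbb E_{Q^{j-1}}h^2\big(M^a_{s_j,u}(\cdot\mid Z_{s_j}),\,M_{s_j,u}(\cdot\mid Z_{s_j})\big).$$

Here we used that $(Z_{s_1},Z_{s_j})$ has the same law under $Q^j$ and $Q^{j-1}$.

Put $\kappa_i=(v(s_{i+1}-s_i))^{-1/2}$ and $\Pi_j=\prod_{i<j}\kappa_i$. Under $Q^{j-1}$, the chain $Z_{s_1},\dots,Z_{s_j}$ has kernels $M^a_{s_i,s_{i+1}}$. Under $Q^0$, it has kernels $M_{s_i,s_{i+1}}$.

A path with $L_{s_i,s_{i+1}}\le\kappa_i$ for all $i<j$ is at most $\Pi_j$ times as likely under $Q^{j-1}$ as under $Q^0$. For the same reason, the paths that first violate this condition at index $i$ have $Q^{j-1}$-probability at most $\Pi_i\psi(s_i,s_{i+1},\kappa_i)$. We use $h^2\le\mathrm{KL}$ on the former paths and $h^2\le1$ on the latter. This yields

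$$\Delta\le n^2\sum_{j=1}^n\Pi_j\Big[D_a(s_j,u)+\mathbf 1\{j<n\}\,\psi(s_j,s_{j+1},\kappa_j)\Big].\tag{6}$$

*Averaging over the extra requests.* By the Mecke formula, the expectation of a sum over Poisson points is $v\int_0^t ds$ of the expected summand for a point added at $s$. Let $A^-$ and $A^+$ count the points before and after $s$ in its cluster. The two sides of $s$ are independent, and $n^2\le4^{A^-}4^{A^+}$.

On the left side,

$$\mathbb E\big[4^{A^-}\Pi\big]\le\sum_{i\ge0}\Big(4\int_0^cx^{-1/2}dx\Big)^i=2 .$$

On the right side there are three contributions. In each we use $\sum_i(4c)^i\le2$.

- Suppose the horizon is $s+w<t$. Jointly with $A^+=i$, the lag $w$ has density at most $c^ive^{-vw}\mathbf 1\{vw\ge c\}$. Weighted by $4^{A^+}$, the density is at most $2ve^{-vw}\mathbf 1\{vw\ge c\}$.
- Horizon $t$ has total weight at most 2.
- For the $\psi$ term, the next gap $w$ is short, and its weighted density is at most $8v$.

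With $w=u-s$, define

$$I_a(v)=\iint_{0<s<u<t}\Big[e^{-vw}\mathbf 1\{vw\ge c\}D_a(s,u)+\mathbf 1\{vw<c\}\,\psi\big(s,u,(vw)^{-1/2}\big)\Big]ds\,du .$$

The sum of (6) over all clusters has mean at most $16(v^2I_a(v)+vI_a')$. Lemma 2 and (2) now give (4).

*Summing over scales.* Fix $s<u$ with $D_a(s,u)<\infty$. There are eight octaves between $c$ and 1, so

$$\sum_le^{-v_lw}\mathbf 1\{v_lw\ge c\}\le d\Big(8+\sum_{i\ge0}e^{-2^i}\Big)\le9d .$$

A value $L$ of the likelihood ratio is counted by the $l$-th $\psi$ term only if $L^{-2}<v_lw<c$. This requires $L>16$, and it holds for at most $3d\ln L$ indices.

The divergence $D_a(s,u)$ is the mean of $L\ln L-L+1$ without the extra request. This function is nonnegative, and it is at least $\frac12L\ln L$ for $L>16$. Hence, with the extra request, $\mathbb E[\ln L;L>16]\le2D_a(s,u)$. The $\psi$ terms therefore sum to at most $6d\,D_a(s,u)$. Integrating proves (5). ∎

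### 3.3 Proof of Theorem 1(a)

Let $x_n$ be the probability that an object is cached at time $t$ given that its rank is $n$, averaged over the $N$ objects. Then $\sum_nx_n\le C$, and the hit rate is $\sum_np_nx_n$.

**The budget constraint:** Let $\nu$ be the largest index with $\sum_{n\ge\nu}p_n\ge m/2$. Then $\nu>C$ and $\sum_{C<n\le\nu}p_n>m/2$. Put

$$\theta_0=\max(p_\nu,1/t),\qquad\theta_l=2^l\theta_0 .$$

Among the indices with $p_n\in[\theta_l,2\theta_l)$, let $n_l$ maximize $x_n$, and set $\bar x_l=x_{n_l}$. If there is no such index, set $\bar x_l=0$.

Choose an object $a$ uniformly, and give it a rank $j\ge\nu$ with probability proportional to $p_j$. Draw the seed and the other ranks as usual. By (3) and the choice of $\nu$,

$$\mathbb EI_a\le\frac{2tS}m,\qquad\mathbb EI_a'\le\frac{2S}m,\qquad\mathbb Ef(0)\le\frac{2Cp_\nu}m .$$

Put $v_l=p_{n_l}-p_j\ge0$. Since ranks are independent, $\mathbb Ef(v_l)=\bar x_l$. We have $v_l<2\theta_l$ for all $l$, and $v_l\ge\theta_l/2$ for $l\ge1$. So (5) applies with $d=4$, and a term with $v_l=0$ needs no estimate.

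Divide (4) by $\theta_l^2$, sum over $l$, and take expectations. With absolute constants,

$$m\sum_l\frac{\bar x_l}{\theta_l^2}=O\Big(\frac{Cp_\nu}{\theta_0^2}+tS+\frac S{\theta_0}\Big)=O\big(t(S+C)\big).\tag{7}$$

**A feasible threshold:** Set $\beta_l=\bar x_l+4C\theta_l/m$. Define a random threshold $\Theta_0$ by

$$\Pr(\Theta_0\le p)=\min\Big(1,\sum_{l:\,\theta_l\le p}\beta_l\Big).$$

By (7) and $\sum_l4C/\theta_l\le8Ct$, we have $m\,\mathbb E\Theta_0^{-2}\le K_0t(S+C)$.

Let $y_n=\Pr(\Theta_0\le p_n)$. Whenever $p_n\ge\theta_0$, we have both $y_n\ge x_n$ and $y_n\ge\min(1,2Cp_n/m)$.

If $\theta_0=p_\nu$, then $\sum_ny_n\ge C$. Indeed, if $2Cp_C/m\ge1$, the first $C$ terms equal one. Otherwise the terms with $C<n\le\nu$ sum to more than $C$.

It follows that if $\sum_ny_n<C$, then $\theta_0=1/t$. In this case $\Theta_0$ is feasible in (1), and $\sum_np_nx_n\le\mathbb EF(\Theta_0)+C/t$.

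If instead $\sum_ny_n\ge C$, let $q\ge\theta_0$ be the largest list value with $\sum_{p_n\ge q}y_n\ge C$. Let $q'$ be the next larger list value, or $\infty$. Take $\Theta$ to be a mixture of $\max(\Theta_0,q)$ and $\max(\Theta_0,q')$ with $\mathbb E\,n(\Theta)=C$. This threshold is feasible.

The probabilities $y_n'=\Pr(\Theta\le p_n)$ equal $y_n$ when $p_n>q$ and vanish when $p_n<q$. Therefore $\sum_n(p_n-q)(y'_n-x_n)\ge0$. Since $\sum_ny_n'=C\ge\sum_nx_n$, we obtain $\sum_np_nx_n\le\mathbb EF(\Theta)$. ∎

## 4 Staged Cache on kth Request

Ordinary *Cache on $k^{th}$ request* watches all objects at once and stores an identifier for each candidate. Our policy watches a small part of the catalog at a time. It stores identifiers only after most candidates have been eliminated.

Section 4.1 defines a filter for one threshold, Section 4.2 analyzes it, and Section 4.3 combines filters. We assume $\varepsilon\le1/10$. In this section, constants in $O(\cdot)$ may depend on $\varepsilon$ and on nothing else.

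### 4.1 A Filter for One Threshold

The seed gives each object an independent uniform hash in $[0,1)$. A filter has a threshold $\theta$, a hash interval $U$ of length $w>0$, and a resolution $\delta$. Its *targets* are the objects with hash in $U$ and rate at least $\theta$. Put

$$\sigma=\frac{wm}{\theta^2t},\qquad X=C+\frac m\theta,\qquad G=C+n\big((1-\delta)\theta\big).$$

For $\delta\le1/2$ we have $G\le2X$.

Cut $U$ into $Q=\lceil wX/\varepsilon\rceil$ *base cells* of length $\eta=w/Q\le\varepsilon/X$. The $i$-th base cell enters stage 1 at time $(i-1)t/(2Q)$. Let $J=\lceil\frac34\log_2\Lambda\rceil$.

**Stages $j=1,\dots,J$:** Put $k_j=32\delta^{-2}j\ln(16/\varepsilon)$. A cell stays for time $\tau_j=k_j/\theta$ and counts the requests for objects that hash into it. It *passes* if the count reaches $(1-\delta/4)k_j$, at which point counting stops. At the end of the stage, a passing cell is cut into 16 equal cells, which enter stage $j+1$. Other cells are discarded.

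**Stage $J+1$:** Put $k_*=9\Lambda/\varepsilon^2$. A cell stays for time $\tau_{J+1}=2k_*/\theta$. In the first half, it records the first object requested in it. In the second half, it counts that object's requests, up to $\lceil t\rceil$. The count times $\theta/k_*$ is the estimate $\hat r$. The object is *reported* if $\hat r\ge\theta/2$.

**Stage capacities:** The schedule of every possible cell is fixed in advance. At any moment, stage $j$ is scheduled for at most $d_j=1+2Q\tau_j/t$ base cells. Put $\mu_j=2^{15}(\eta G+16^{-j}/\delta)$. Stage $j$ has room for $c_j$ cells, where

$$c_j=16+\lceil2^jd_j\mu_j/\varepsilon\rceil\quad(j\le J),\qquad c_{J+1}=16+\lceil d_{J+1}\mu_{J+1}/\varepsilon\rceil .$$

A cell that finds its stage full is dropped.

### 4.2 Accuracy and State

**Lemma 4.** *There is a constant $K_1=K_1(\varepsilon)\ge1$ such that the following holds in either rank model. If $\theta\ge K_1\Lambda/t$ and $\frac12\varepsilon\Lambda^{-1/8}\le\delta\le\varepsilon$, then:*

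1. *The filter finishes by time $3t/4$.*
2. *Given its own rank and hash, each target is recorded with probability at least $1-5\varepsilon$.*
3. *The filter always fits in $O\big(\delta^{-4}\sigma+\Lambda^2wG/(\theta t)+C\Lambda\big)$ bits.*

*Proof.* Part 1 holds because $\sum_{j\le J}k_j+2k_*=O(\Lambda)$. With permuted ranks, we condition on the permutation. In both models, the objects' rank and hash pairs are then independent.

*How many cells pass.* Consider any possible stage-$j$ cell with $j\le J$, whether or not its ancestors passed. Its length is $\eta_j=16^{1-j}\eta$.

Call an object *light* if its rank exceeds $C$ and its rate is below $(1-\delta)\theta$. The cell contains a non-light object with probability at most $\eta_jG$. Let $Y$ be the total rate of its light objects, so that $\mathbb EY\le\eta_jm$.

Suppose $Y>(1-\delta/2)\theta$. Each light object $a$ in the cell then has $Y-r_a>\delta\theta/2$. The sum of $r_ar_{a'}$ over ordered pairs of distinct light objects in the cell thus exceeds $\delta\theta^2/4$. This sum has mean at most $(\eta_jm)^2$. So this case has probability at most $(4/\delta)(\eta_jm/\theta)^2$.

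Suppose instead that $Y\le(1-\delta/2)\theta$ and that all objects in the cell are light. The count is Poisson with mean $y=k_jY/\theta$, which is at most $y_0=(1-\delta/2)k_j$. By the Chernoff bound, it reaches $g=(1-\delta/4)k_j$ with probability at most $e^{-y}(ey/g)^g$. This expression divided by $y$ increases on $(0,y_0]$, because $y_0\le g-1$. The probability is therefore at most

$$\frac y{y_0}\,e^{-(g-y_0)^2/(2g)}\le\frac{2Y}\theta\,16^{-j}.$$

Altogether, the cell passes with probability at most

$$\eta_jG+\frac4\delta\Big(\frac{\eta_jm}\theta\Big)^2+2\,\frac{\eta_jm}\theta\,16^{-j}.$$

Each base cell has $16^{j-1}$ possible stage-$j$ cells, and $\eta_jm/\theta\le16^{1-j}$. So a base cell sends on average at most $\mu_{j+1}$ cells to stage $j+1$. It sends $1\le\mu_1$ cell to stage 1.

*Survival of a target.* Condition on the rank and hash of a target. The bounds above still hold for cells that do not contain it. Its own ancestor sends at most 16 cells to each stage. It can be missed in four ways.

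- Its cell is dropped. By Markov's inequality, this has probability at most $\varepsilon2^{-j}$ at stage $j\le J$ and at most $\varepsilon$ at stage $J+1$. The total is at most $2\varepsilon$.
- Its cell fails a stage. At stage $j$ this has probability at most $e^{-\delta^2k_j/32}=(\varepsilon/16)^j$. The total is at most $\varepsilon$.
- Another object is requested first in its last cell. An object of rank at most $C$ shares the cell with probability at most $C\eta$. The remaining objects have expected total rate at most $\eta m$, so one of them comes first with probability at most $\eta m/\theta$. The total is at most $\varepsilon$.
- It is not requested in the first half of stage $J+1$. This has probability at most $e^{-k_*}\le\varepsilon$.

This proves part 2.

*Size of the state.* For $j\le J$, the clock determines a set of at most $d_j16^{j-1}$ possible stage-$j$ cells. The live cells form a subset of size at most $c_j$, and $c_j\ge d_j16^{-j}$. The bound $\sum_{i\le c}\binom Ai\le(eA/c)^c$ for $c\le A$ shows that $O(jc_j)$ bits describe this subset. If $c_j$ exceeds the number of possible cells, a bit vector suffices. Including its counters, stage $j$ needs $O\big(c_j(j+\log(1/\delta))\big)$ bits.

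Since $\eta G\le2\varepsilon$, $Q\eta=w$, and $\theta t\ge\Lambda$,

$$d_j\mu_j=O\Big(\frac1\delta+\frac{\tau_j}t\,wG+\frac{\tau_j}t\cdot\frac{Q\,16^{-j}}\delta\Big),\qquad\frac Q{\theta t}=O\Big(\sigma+\frac C\Lambda\Big).$$

Now use $2^J=O(\Lambda^{3/4})$, $1/\delta=O(\Lambda^{1/8})$, and $\tau_j=O(j/(\delta^2\theta))$. Summed over $j\le J$, the three terms contribute

$$O(\Lambda),\qquad O\big(\Lambda^2wG/(\theta t)\big),\qquad O(\delta^{-4}\sigma+C)$$

bits, respectively. The last estimate uses the convergence of $\sum_jj^28^{-j}$.

In stage $J+1$, a cell name, an identifier, and a counter take $O(\Lambda)$ bits. Here $16^{-J}\le\Lambda^{-3}$, $\mu_{J+1}=O(1)$, and $\tau_{J+1}=O(\Lambda/\theta)$. This stage therefore needs $O\big(\Lambda+\Lambda^2wG/(\theta t)+\sigma+C\big)$ bits. ∎

### 4.3 Proof of Theorem 1(b)

Take an optimal solution of (1) with $B=tS/K$ and at most three finite thresholds. Raise each threshold to at least $2K_1\Lambda/t$. This keeps the solution feasible and loses at most $2K_1C\Lambda/t$ in value. Give the thresholds disjoint hash intervals whose lengths are their probabilities.

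**Objects just below a threshold:** Consider one threshold $\theta$, with interval $U$ of length $w$. We know that $w\,n(\theta)\le C$. However, many objects could lie just below $\theta$, which would make $G$ too large. We handle this with two filters.

The *upper filter* uses $U$, threshold $\theta^+=\theta/(1-\varepsilon)$, and resolution $\varepsilon$. For this filter $wG\le2C$, so it needs $O(\sigma+C\Lambda)$ bits, where $\sigma=wm/(\theta^2t)$.

The *lower filter* supplies substitutes for the objects with rates in $[\theta,\theta^+)$. It is omitted if $n(\theta)=n(\theta^+)$. Define

$$\theta^{(0)}=\theta,\qquad\delta_i=\varepsilon2^{-i-1},\qquad\theta^{(i+1)}=(1-\delta_i)\theta^{(i)} .$$

Stop at the first $i$ for which either $n(\theta^{(i+1)})\le2^{16}n(\theta^{(i)})$ or $i=\lfloor\frac18\log_2\Lambda\rfloor$. Put $\theta^-=\theta^{(i)}\ge(1-\varepsilon)\theta$. The lower filter uses threshold $\theta^-$, resolution $\delta_i$, and a subinterval $U^-\subseteq U$ of length

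$$w^-=w\,\frac{n(\theta)-n(\theta^+)}{n(\theta^-)-n(\theta^+)}\le w\,\frac{n(\theta)}{n(\theta^-)}\le2^{-16i}w .$$

For this filter, the first term in Lemma 4(3) is $O(\sigma)$. If the first stopping condition holds, then $w^-G=O(C)$. Otherwise $w^-=O(w/\Lambda^2)$, and $G\le2X$ makes the second term $O(\sigma+C)$. In both cases the filter needs $O(\sigma+C\Lambda)$ bits.

**The policy:** Run these filters, at most six in all. Keep a table of the $C$ distinct reported objects with the largest estimates. From time $3t/4$ on, insert each object in the table when it is next requested.

The values of $\sigma$ sum to at most $B/t=S/K$. The total state is thus $O(S/K+C\Lambda)$ bits, which is at most $S$ for large $K$.

**Its hit rate:** Call an object *designated* if, for one of the thresholds, either

- its hash is in $U$ and its rate is at least $\theta^+$, or
- its hash is in $U^-$ and its rate is in $[\theta^-,\theta^+)$.

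Objects are designated independently. By the choice of $w^-$, their number $A$ has mean $\mathbb E\,n(\Theta)\le C$. Their expected total rate is at least $(1-\varepsilon)^2\,\mathbb EF(\Theta)$.

Given the rank and hash of a designated object, it is recorded with probability at least $1-5\varepsilon$. Under the same conditioning, $\mathbb E(A-C)^+\le1+\sqrt C\le2\varepsilon C$ for $C\ge\varepsilon^{-2}$.

The best $C$ recorded designated objects carry at least a fraction $1-(A-C)^+/C$ of the rate of all recorded designated objects. Their expected total rate is therefore at least $(1-7\varepsilon)(1-\varepsilon)^2\,\mathbb EF(\Theta)$.

It remains to check the estimates. Given the recorded object, its count is Poisson before capping. For a filter with threshold $\theta$, the Chernoff bound gives

$$\Pr\big(|\hat r-r|>\varepsilon\max(r,\theta)\big)\le2e^{-\varepsilon^2k_*/3}\le2(Nt)^{-4}.$$

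There are at most $6N$ estimates. So all are this accurate except with probability at most $1/t$, and this event costs at most $C/t$.

When all estimates are accurate, every recorded target is reported. Every reported object then has rate at least a third of its filter's threshold, and relative error at most $3\varepsilon$. The table therefore has at least $1-6\varepsilon$ times the total rate of any $C$ reported objects. For large $K_1$, each object in the table is requested in $[3t/4,t)$ with probability at least $1-\varepsilon$.

The resulting hit rate is at least $(1-16\varepsilon)V(C,B)-O(C\Lambda/t)$. Replacing $\varepsilon$ by $\varepsilon/16$ finishes the proof. ∎

## 5 Optimization Models for Dynamic Instantiation

### 5.1 Bound for an Allocation Interval

The problem in [1] is to choose an allocation interval $[t_a,t_d]$ and a capacity $C$. The goal is to minimize $(t_d-t_a)(C+b)$, where $b$ is a fixed cost, while serving a required number of requests locally. Let $R=\int_{t_a}^{t_d}\lambda\ge2$ be the expected number of requests in the interval.

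**Corollary 1.** *Assume independent ranks. If a policy with $S$ bits of state has $Y$ expected hits in the interval, then*

$$Y\le R\,V\big(C,K_0R(S+C)\big)+C.\tag{8}$$

*For each $\varepsilon\in(0,1)$ there is a constant $K$ such that, if $C\ge K$, the staged policy has at least $(1-\varepsilon)Y-KC\log_2(NR)$ expected hits. It uses the same interval, the same capacity, at most $K(S+C\log_2(NR))$ bits, and at most $C$ insertions.*

*Proof.* The hit rate at any time in the interval is at most $H^*(C,S,R)$, so Theorem 1(a) gives (8). For the second claim, apply Theorem 1(b) with accuracy $\varepsilon/2$ at time $t=\varepsilon R/2$, and then freeze the cache. A large enough $K$ makes its budget at least $K_0R(S+C)$. If $t<2$, the claim is trivial. ∎

Thus (8) can serve as the hit constraint in the optimization problem, with any price attached to the state. If an upstream system collects state before instantiation, as assumed in [1], Theorem 1 applies with $t$ including that observation period.

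### 5.2 Warm-up Time for Zipf Popularities

For any list, randomizing $\Theta$ between $p_C$ and the next larger value gives $V(C,m/p_C^2)=1-m$. Under the conditions of Theorem 1(b), the cache therefore reaches any fixed fraction of the ideal hit rate once $t$ exceeds a constant multiple of

$$\frac m{S\,p_C^2}+\frac\Lambda{p_C}.\tag{9}$$

**Zipf with $\alpha=1$:** Here $m/p_C\le C\ln N\le S$. The second term of (9) dominates, and $O(C\log^2N)$ requests suffice.

**Zipf with $0<\alpha<1$:** Here $p_n=\Theta(n^{-\alpha}N^{\alpha-1})$, and the first term of (9) can be much larger. It is then necessary, even with permuted ranks.

**Corollary 2.** *Fix $\alpha,\gamma\in(0,1)$, and assume Zipf popularities with permuted ranks. There is a constant $K$ such that, if $C\ge K$ and*

$$KC\log_2N\le S\le\frac1{p_C\log_2N},$$

*then the time needed to reach hit rate $\gamma(1-m)$ with the best policy is*

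$$\Theta\Big(\frac1{S\,p_C^2}\Big)=\Theta\Big(\frac{C^{2\alpha}N^{2-2\alpha}}S\Big).$$

*All constants depend only on $\alpha$ and $\gamma$.*

*Proof.* The upper bound follows from (9), since $\Lambda=O(\log N)$ at these times. For the lower bound, let $x_i$ be the probability that the object of rank $i\le N/2$ is cached. We claim that

$$x_i=O\big(C/N+p_iS+p_i^2tS\big).\tag{10}$$

Start from a modified workload in which the object of rank $i$ has rate $p_N$. The ranks $j>N/2$ have total rate $\Theta(1)$, and each has rate $O(1/N)$. Average over these ranks with weights proportional to $p_j$, and apply (3) and Lemma 3 with a single added rate. This gives a rank $j$ whose object, when its rate is raised to $p_i$, is cached with probability bounded as in (10).

Next, raise the rates of ranks $j+1,\dots,N$ to $p_j,\dots,p_{N-1}$. The result is a uniformly random assignment of the true list. Given the assignment, this last change moves the Poisson request process by squared Hellinger distance at most

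$$\frac t2\sum_{N/2<n<N}\big(\sqrt{p_n}-\sqrt{p_{n+1}}\big)^2=O(t/N^2)=O(p_i^2t).$$

Inequality (2) now proves (10).

Fix a small constant $\zeta>0$. Ranks below $\zeta C$ contribute at most $O(\zeta^{1-\alpha})(1-m)$ to the hit rate. Ranks above $C/\zeta$ contribute at most $Cp_{\lceil C/\zeta\rceil}=O(\zeta^\alpha)(1-m)$.

The hypotheses give $C/N=O(p_CS)=O(1/\log N)$, so $C/\zeta\le N/2$ for large $K$. By (10), the remaining ranks contribute $O_\zeta\big(1/\log N+p_C^2tS\big)(1-m)$. Choose $\zeta$ small and then $K$ large. The total is below $\gamma(1-m)$ whenever $p_C^2tS$ is below a sufficiently small constant. ∎

For $S=\Theta(C\log N)$, the warm-up time is $\Theta(C^{2\alpha-1}N^{2-2\alpha}/\log N)$. It grows with $C$ for $\alpha>0.5$, does not depend on $C$ at $\alpha=0.5$, and falls with $C$ for $\alpha<0.5$.

### 5.3 Hit Rate During Warm-up

Theorem 1 also gives the hit rate before warm-up is complete. Assume independent ranks, Zipf popularities with fixed $\alpha\in(0,1)$, $C\le N/2$, and the conditions of Theorem 1(b). Put $z=C/N$ and $y=tS/N^2$.

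Since three thresholds suffice in (1), the best single threshold is within a factor of three of the optimum. Hence

$$V(C,tS)=\Theta\Big(\max_{1/N\le x\le1}x^{1-\alpha}\min\{1,\;z/x,\;yx^{-2\alpha}\}\Big).$$

A constant factor in the budget changes this expression by at most a constant factor. Maximizing over $x$ gives

$$
H^*=\begin{cases}\Theta\big(\min\{z^{1-\alpha},\;y^{(1-\alpha)/(2\alpha)}\}\big),&\alpha\ge1/3,\ \ y\ge N^{-2\alpha},\\[3pt]
\Theta\big(\min\{z^{1-\alpha},\;z\,(y/z)^{\alpha/(1-2\alpha)}\}\big),&\alpha<1/3,\ \ y\ge z,\end{cases}
$$

whenever the right side exceeds a large constant times $C\Lambda/t$.

The best strategy changes at $\alpha=1/3$. Above this value, it searches the whole catalog for the few most popular objects. Below it, it searches part of the catalog with a lower threshold. At $\alpha=1/3$, every octave of ranks between $y^{3/2}N$ and $C$ would contribute the same order to the sum of the per-object bounds (10). Inequality (5) removes the resulting logarithmic factor.

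## 6 Related Work

Cold-start miss ratios were studied by Easton and Fagin [6]. Carlsson and Eager [1] added selective insertion, time-varying volume, and rental cost. Characteristic-time models [7], [8] and mixing-time analyses [9] describe particular policies, and do not bound all policies with a given amount of state. Drawing popularities independently from a known law is a standard model for learning in caches; see, for example, [10].

Deployed systems compress their candidate state with Bloom filters [11] and frequency sketches [12]. To our knowledge, it was not previously known how much such state a given popularity distribution requires. No-regret caching [13], [14] controls the worst-case loss against the best static cache without limiting the state. Memory-regret tradeoffs for the experts problem [15], [16] are worst-case results that are tight up to polylogarithmic factors. Theorem 1 concerns each popularity list separately.

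The closest work is on the streaming *needle problem*, in which one item of probability $p$ must be detected among $t$ otherwise uniform samples. Lovett and Zhang [3] proved that $Sp^2t\log t=\Omega(1)$ for domains of size $\Omega(t^2)$. Braverman et al. [2] removed the logarithm for domains of size at least $100t$. They also gave a matching algorithm for $p\le1/\sqrt{t\log^3t}$.

Those lower bounds cover multiple passes, which ours does not. For one pass, Lemma 3 allows any background and any domain size, and it bounds small success probabilities. Most importantly for us, it makes all values of $p$ share one budget. Its starting points are the information measure of [2], [4] and the Hellinger inequality of [5].

Our filter also uses known ideas. Multistage filters appear in [17], and elimination with tests of increasing length in [18]. Lengthening hash signatures as candidates survive, so as to avoid storing identifiers, is used in [19] and [2]. What is added here is the treatment of arbitrary popularity lists, including lists that are dense near the threshold, and the match with (1).

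## 7 Conclusions

With independent ranks, the best cold-start hit rate is governed by the product of state and elapsed requests, through the linear program (1). Under the conditions of Theorem 1(b), a staged form of *Cache on $k^{th}$ request* attains this limit. Up to a factor $1-\varepsilon$ and a logarithmic number of hits per slot, more elaborate policies can save only a constant factor in state.

The result has limits. State is the bottleneck only when $m/p_C$ exceeds $S$, which means low skew or a cache that is small relative to the catalog. The theorem is not sharp when each slot receives fewer than about $\log(Nt)$ requests, and its constants are large. For permuted ranks, we proved the general achievability result, but a matching bound only for Zipf warm-up times. The policy also uses the popularity list and free random hashing, and we have not treated popularities that change over time.
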